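\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,cite}
\newcommand{\QED}{\nobreak\hfill\hbox{$\square$}}
\newcommand{\head}[1]{\par\vspace{.1in}\noindent #1:}
\newcommand{\pf}{\par\noindent Proof: }
\newcommand{\JC}{\mathrm{JC}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\sgn}{\mathrm{sgn}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Signed Statistical Binning: recovering gene tree distributions from loci too short to resolve their own trees}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Coalescent-based species tree estimation depends on the distribution of gene tree topologies, but recombination-free loci are often too short for their trees to be estimated. Statistical binning was designed to recover this distribution by pooling loci. Its consistency guarantee, however, assumes loci so long that pooling is unnecessary. We determine how short the loci can be. We allow an arbitrary distribution of gene trees on $n$ taxa, with numeric parameters that vary from locus to locus, and we replace membership in a bin by a signed weight.

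Under the GTR model, $\Theta(\log n)$ sites per locus are necessary and sufficient to identify exactly which topologies occur, with no bounds on branch lengths and no genericity assumption. Under the Jukes--Cantor model with branch lengths in $[f,1]$, $\Theta(f^{-1/2}\log(n/\epsilon))$ sites per locus are necessary and sufficient to recover the entire gene tree distribution to within $\epsilon$, given enough loci. Every pipeline that estimates gene trees one at a time needs $\Omega(n^{0.92}+f^{-2})$ sites. The logarithmic bound persists for arbitrarily long branches if their lengths vary within an interval of width $1$. If the width is $7$ or more, every method needs polynomially many sites, even with infinitely many loci. Pooled estimation therefore has a phase transition that is governed by the variability of the branch lengths. Finally, when boundedly many topologies occur, they can all be found in polynomial time from loci of constant length.

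\section*{Introduction}

Gene trees differ across a genome, and much of phylogenomics rests on the frequencies of their topologies. Summary methods such as MP-EST \cite{mpest} and ASTRAL \cite{astral} turn these frequencies into a species tree, and the same frequencies measure the amount of incomplete lineage sorting (ILS). They are usually obtained by estimating a tree for each locus and counting. When loci are short, the counts mix true discordance with estimation error, and adding loci does not remove the bias.

Statistical binning \cite{binning} addresses this problem by pooling loci that appear to share a tree. Bayzid {\em et al.} \cite{wsb} weighted the bins by their sizes and proved that the weighted supergene trees approach the true gene tree distribution as both the number and the length of the loci grow. Their simulations showed large gains on short loci. They also pointed out that their theory gives no reason to pool, since unbinned analyses have the same guarantee. Roch {\em et al.} \cite{rnw} later showed that binned and unbinned likelihood-based pipelines can both be inconsistent at bounded locus length.

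The question behind binning was thus left open: can the gene tree distribution be recovered from loci that are too short for gene tree estimation, and how short can they be? As in \cite{wsb}, we let every locus have its own numeric parameters.

\head{Definition 1}
A {\bf model gene tree} consists of an unrooted binary topology on $n\ge4$ taxa, positive branch lengths in expected substitutions per site, and an irreducible General Time Reversible (GTR) rate matrix. A {\bf genome model} is any probability distribution $\mu$ on model gene trees. Each of $p$ loci independently draws a model gene tree from $\mu$, and $k$ independent sites evolve on it at stationarity. We write $\mu(t)$ for the probability of topology $t$, and call the vector of these probabilities the {\bf gene tree distribution}.
\vspace{.1in}

The topologies may follow the multi-species coalescent (MSC), but they may also reflect gene flow or any other process. We write $\JC(n,f,g)$ for the class of genome models in which all rate matrices are Jukes--Cantor (JC) and all branch lengths lie in $[f,g]$.

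\head{Definition 2}
The {\bf required locus length} $k^*(\mathcal C,\epsilon)$ of a class $\mathcal C$ is the least $k\ge1$ with the following property: any two members of $\mathcal C$ that give the same distribution of $k$-site alignments have gene tree distributions within total variation distance $\epsilon$.
\vspace{.1in}

Below this length, no method can guarantee error at most $\epsilon/2$, however many loci it has.

\head{Definition 3}
An {\bf unbinned pipeline} applies one rule, of any kind, to each locus separately to choose a topology. It reports the empirical distribution of these choices.
\vspace{.1in}

Several methods recover the species tree topology from short loci \cite{rw,metal,logdet}. They use the structure of the coalescent, and do not estimate an arbitrary gene tree distribution. Work on phylogenetic mixtures treats our setting with $k=1$, where a mixture can imitate a different topology \cite{sv,ms}. The positive results there concern finite mixtures: two or three trees with generic parameters \cite{aprs,ls}, generic mixtures of trees with common substructure \cite{rs,ks}, or a fixed number of very dissimilar trees \cite{mr}. For linked sites, a general theorem identifies any mixture of $m$ components from $2m-1$ sites per locus \cite{vs}. In our setting all $(2n-5)!!$ topologies can occur, each with a continuum of parameters, so this theorem gives no bound.

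In this paper we prove the following.
\begin{itemize}
\item Under GTR, the set of gene tree topologies is identifiable from $O(\log n)$ sites per locus, and this order is optimal (Theorem 1).
\item For $f,\epsilon\le1/2$, we have $k^*(\JC(n,f,1),\epsilon)=\Theta(f^{-1/2}\log(n/\epsilon))$. Logarithmic length suffices whenever $g-f\le1$ (Theorem 2).
\item When $g-f\ge7$, the required length is at least polynomial in $n$ (Theorem 3).
\item Unbinned pipelines need $\Omega(n^{0.92}+f^{-2})$ sites on $\JC(n,f,1)$ (Theorem 4).
\item Under GTR with bounded parameters, a fixed number $N$ of topologies can be recovered in polynomial time from polynomially many loci of $16N$ sites (Theorem 5).
\end{itemize}

\subsection*{Signed Statistical Binning}

Weighted statistical binning credits each locus with one unit for the topology of its supergene tree. We keep one bin for every topology, and let each locus contribute a real number, possibly negative, to every bin. The estimate of $\mu(t)$ is the average contribution to the bin of $t$.

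\paragraph{Making the bins pure.}
For each $t$ we build a function of $O(\log n)$ sites whose mean is positive on topology $t$ and exactly zero on every other topology. Loci with other topologies then cancel out of the bin. A wrong tree must at some point join two clades of $t$ that are not siblings in $t$. There are only $O(n^2)$ such first mistakes, and a constant number of sites can test for a constant fraction of them. Under JC, the individual tests are linear invariants of the kind introduced by Lake \cite{lake} and studied for many taxa in \cite{sf}. Under GTR we build substitutes from determinants, in the spirit of Markov invariants \cite{markov}.

\paragraph{Correcting the bin sizes.}
A pure bin still weights its loci according to their unknown branch lengths. Under JC this distortion is a product with one factor per branch. We cancel all the factors at once, using the same $O(\log n)$ further sites for every branch. The available polynomials have no low-order terms, and the approximation theory of such polynomials \cite{saff} produces the condition on $g-f$. Our use of Chebyshev polynomials and moment matching follows a standard approach in nonparametric estimation \cite{wy,tkv}.

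\section*{Results and Discussion}

Table 1 lists the main bounds. Formal statements and proofs are in Materials and Methods.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Target & Model & Method & Sites per locus\\ \hline
Set of topologies & GTR, any lengths & best possible & $\Theta(\log n)$\\
Distribution & JC, lengths in $[f,1]$ & best possible & $\Theta(f^{-1/2}\log(n/\epsilon))$\\
Distribution & JC, lengths in $[f,1]$ & unbinned & $\Omega(n^{0.92}+f^{-2})$\\
Distribution & JC, fixed $f,g$, $g-f\le1$ & best possible & $\Theta(\log n)$\\
Distribution & JC, fixed $f,g$, $g-f\ge7$ & any & $\Omega(n^{(g-f)/5})$\\ \hline
\end{tabular}
\caption{{\bf Locus length needed when the number of loci is unlimited.} The accuracy is fixed in the last three rows.}
\end{table}

\subsection*{The advantage of pooling}

On branches of up to one substitution per site, pooling reduces the dependence on $n$ from polynomial to logarithmic. It also reduces the dependence on the shortest branch from $f^{-2}$ to $f^{-1/2}$. This gain cannot come from sorting the loci correctly. The proof of Theorem 4 gives two trees between which a short locus cannot be assigned much better than by chance, even when both trees are known. Their frequencies can nevertheless be recovered.

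The error in Theorem 2 is relative: in the limit, every topology, however rare, is counted within a factor $1\pm\epsilon$. Under the MSC, this gives all internal branch lengths of the unrooted species tree to within $2\epsilon$ coalescent units (Corollary 2). It therefore controls the inflation of ILS estimates by gene tree error that was observed in \cite{wsb}.

\subsection*{A phase transition in branch length variability}

For a single tree under the symmetric two-state model, the sequence length requirement changes from logarithmic to polynomial when branches exceed the Kesten--Stigum length \cite{mossel04,dmr}. Long branches cause no such change in the required locus length. Logarithmic length suffices for branch lengths in $[100,101]$, while branch lengths in $[1,8]$ require $\Omega(n^{1.4})$ sites. In the second case, short loci still reveal exactly which topologies occur. However, a genome in which 99\% of the loci have one topology can produce the same data distribution as a genome in which 99\% have another.

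\subsection*{The number of loci}

For fixed $f$, $g$ and $\epsilon$, the estimator in Theorem 2 uses $e^{O(n\log n)}$ loci. This is polynomial in the number $(2n-5)!!$ of topologies. Learning an arbitrary gene tree distribution takes order $(2n-5)!!$ loci even from true gene trees. When few topologies occur, Theorem 5 finds them with polynomial data and time. Those topologies may differ in a single branch, and every locus may have its own GTR parameters.

\section*{Conclusions}

Pooling can recover the gene tree distribution from loci exponentially shorter than any unbinned pipeline requires. In the models studied here, the limit on this gain is set by how much branch lengths vary among loci.

These results concern what pooling can achieve, and they give no new guarantee for the bootstrap-based heuristic of \cite{binning,wsb}. Our constants are not optimized, and the estimator of Theorem 2 is not practical. We assume no rate variation among the sites of a locus. The frequency estimates also need a positive lower bound on branch lengths, which untransformed coalescent times do not satisfy.

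Two questions remain open. The first is the exact location of the transition between widths $1$ and $7$. The second is the dependence on $n$ of frequency estimation under GTR, where we determine the required length only for fixed $n$ (Corollary 3) or for boundedly many parameter values per topology (Corollary 1).

\section*{Materials and Methods}
\subsection*{Proofs}

A {\em weight} is a real function of the alignment of one locus. Its {\em mean} on a model gene tree is its expectation under that tree. If weights use disjoint sets of sites, the mean of their product is the product of their means. In particular, every polynomial of degree at most $d$ in the site pattern probabilities is the mean of a weight on $d$ sites.

Under JC, a branch $e$ of length $\ell_e$ copies its input with probability $\theta_e=e^{-4\ell_e/3}$, and otherwise draws a uniform state. The norm $\|\nu\|$ of a signed measure $\nu=\nu_+-\nu_-$ is the total mass of $\nu_++\nu_-$. All signed measures below have finite support. We write $\Ch_d$ for the Chebyshev polynomial of degree $d$.

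\subsubsection*{Pure bins}

Let $b=1$ for JC and $b=140$ for GTR. A {\em block} is a set of $b$ sites, with state space $\Omega=\{A,C,G,T\}^b$. A branch with transition matrix $M$ acts on blocks by the strictly positive matrix $K=M^{\otimes b}$.

\head{Lemma 1}
There are a permutation group $H$ on $\Omega$ and functions $u,w:\Omega\to\{-1,0,1\}$ whose supports are two different $H$-orbits, such that every branch satisfies
\[
K(hx,hy)=K(x,y)\ \ (h\in H),\qquad Ku=\lambda u,\qquad Kw=\lambda w
\]
for some $\lambda>0$. Under JC, $\lambda=\theta_e$.
\pf
For JC, take $u=1_A-1_G$ and $w=1_C-1_T$, and let $H$ be generated by the transpositions $(A\,G)$ and $(C\,T)$.

For GTR, arrange the block as 35 rows $x^1,\dots,x^{35}$ of four sites. Let $H$ be generated by the permutations of the rows and the permutations of the sites within a row. For a list of $m$ elements of an ordered set of size $m$, let $\sgn$ be its sign if it is a permutation, and $0$ otherwise. By the Leibniz formula, every $m\times m$ matrix $S$ satisfies
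\begin{equation}\label{det}
S^{\otimes m}\,\sgn=(\det S)\,\sgn .
\end{equation}
The {\em type} of a row is its multiset of states. There are $\binom74=35$ types. Put
\[
u(x)=\prod_{j=1}^{35}\sgn(x^j),\qquad
w(x)=\sgn\big(\mathrm{type}(x^1),\dots,\mathrm{type}(x^{35})\big).
\]
The support of $u$ consists of the blocks in which every row has type $ACGT$. The support of $w$ consists of the blocks in which every type occurs once. These are two different $H$-orbits, and $K$ commutes with all permutations of sites.

By (\ref{det}), $Ku=(\det M)^{35}u$. The types of the rows evolve independently, with a $35\times35$ transition matrix $S$. This is the matrix, in the monomial basis, of the substitution $z_i\mapsto\sum_jM_{ij}z_j$ on quartic forms in four variables. Triangularizing $M$ shows that the eigenvalues of $S$ are the 35 quartic monomials in the eigenvalues of $M$. Hence $\det S=(\det M)^{35}$, and (\ref{det}) gives $Kw=(\det M)^{35}w$. Finally, $\det M>0$ because $M$ is a matrix exponential.
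\QED
\vspace{.1in}

Let $\{0,U,W,U+W\}$ be the Klein four-group. A {\em coloring} $c$ gives each taxon one of the colors $0,U,W$, with total sum $0$. On any topology, a branch receives the sum of the colors on either side of it. The coloring is {\em proper} on $t$ if no branch receives $U+W$. It is {\em full} if, in addition, every internal vertex meets a branch of nonzero color. Writing $X_i$ for the block at taxon $i$, define the weight
\[
B_c=\prod_{c(i)=U}u(X_i)\prod_{c(i)=W}w(X_i).
\]

\head{Lemma 2}
On a model gene tree with topology $t$, the mean of $B_c$ is positive if $c$ is proper on $t$, and zero otherwise. Under JC, if $c$ is full on $t$, the mean is $\frac12\prod_e\psi_e(\theta_e)$. Here each $\psi_e(x)$ is one of $1$, $x$, $(1+x)/2$, $(1-x)/2$, and the choice depends only on $c$ and $t$.
\pf
Root the tree at taxon 1. For a branch $e$, let $\phi_e(x)$ be the expected product of the factors of $B_c$ below $e$, given that the block at the lower end of $e$ is $x$. If the lower end is a leaf, $\phi_e$ is $1$, $u$ or $w$. If $e$ has children $e_1,e_2$, then
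\[
\phi_e=(K_{e_1}\phi_{e_1})(K_{e_2}\phi_{e_2}).
\]
Suppose that no branch at or below $e$ has color $U+W$. We claim that $\phi_e$ is a positive multiple of $u$ if $e$ has color $U$, a positive multiple of $w$ if it has color $W$, and a nonzero, nonnegative, $H$-invariant function if it has color $0$.

This follows by induction. Applying $K$ preserves the first two forms. It turns the third into a strictly positive invariant function, which is constant on the support of $u$ and on the support of $w$. This settles the child colors $\{0,0\}$, $\{U,0\}$ and $\{W,0\}$. For $\{U,U\}$ and $\{W,W\}$, note that $u^2$ and $w^2$ are indicators of orbits.

If $c$ is not proper, a lowest branch $e$ of color $U+W$ has children of colors $U$ and $W$. Then $\phi_e$ is a multiple of $uw=0$, and the mean vanishes. If $c$ is proper, the root branch has color $c(1)$. The mean is then the expectation, over $X_1$, of a positive function or of a positive multiple of $u^2$ or $w^2$. It is therefore positive.

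For the JC formula, follow the constants in this induction. A branch of nonzero color contributes $\theta_e$. A pendant branch of color $0$ contributes $1$. On an internal branch of color $0$, fullness makes $\phi_e$ a multiple of an orbit indicator, and makes its sibling carry $u$ or $w$. Such a branch contributes $(1+\theta_e)/2$ if the two orbits agree and $(1-\theta_e)/2$ if they differ. The final expectation contributes $1/2$, the stationary probability of either orbit.
\QED

\head{Lemma 3}
Let $L=\lceil6\ln(2n^2)\rceil$. Every topology $t$ has full colorings $c_1,\dots,c_L$ such that, on each other topology, at least one of them is not proper.
\pf
Consider the assignments of colors to the branches of $t$ in which every internal vertex sees $\{U,U,0\}$ or $\{W,W,0\}$. Each is induced by a full coloring of the taxa. Choose one uniformly at random. Given the color of one branch at a vertex, there are exactly two ways to color the other two. Hence each branch has a uniform color, and the colors along any path form a Markov chain on $(0,U,W)$ with matrix
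\[
P=\frac12\begin{pmatrix}0&1&1\\1&1&0\\1&0&1\end{pmatrix},
\qquad
P^j(U,W)=\frac13-\frac12\Big(\frac12\Big)^j+\frac16\Big(-\frac12\Big)^j .
\]
The last quantity is at least $1/4$ for $j\ge2$. So two non-adjacent branches receive the colors $U$ and $W$, in some order, with probability at least $1/6$. There are fewer than $2n^2$ pairs of branches, and $2n^2(5/6)^L<1$. Therefore some $L$ colorings give every non-adjacent pair the colors $U$ and $W$ at least once.

Let $t'\ne t$, and root both trees at taxon 1. Take a minimal clade of $t'$ that is not a clade of $t$. Its two children are disjoint clades of $t$ that are not siblings in $t$, so the branches above them in $t$ are non-adjacent. In some $c_j$ these clades have color sums $U$ and $W$. Their union has sum $U+W$, so $c_j$ is not proper on $t'$.
\QED

\head{Theorem 1}
(a) Every topology $t$ has a weight $F_t$ on $bL$ sites, with values in $\{-1,0,1\}$, whose mean is positive on all model gene trees with topology $t$ and zero on all others. Hence $bL=O(\log n)$ sites per locus identify the set $\{t:\mu(t)>0\}$ for every genome model $\mu$.

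(b) If $k<\log_4(n-2)$, there are two JC genome models that have the same distribution of $k$-site alignments and no topology in common. All their branch lengths can be taken equal to any prescribed value.
\pf
(a) Let $F_t$ be the product of $B_{c_1},\dots,B_{c_L}$, evaluated on disjoint blocks, and apply Lemmas 2 and 3. The expectation of $F_t$ under $\mu$ is positive exactly when $\mu(t)>0$, and is zero otherwise. Reporting those $t$ for which the average of $F_t$ exceeds $p^{-1/3}$ is thus consistent as $p\to\infty$.

(b) Take a caterpillar with equal branch lengths and with taxa $1$ and $n$ at opposite ends. The orderings of the other $n-2$ taxa along the path from $1$ to $n$ give distinct topologies. Let one model be uniform on the even orderings and the other uniform on the odd orderings. Since $4^k<n-2$, in any given alignment two of these taxa have identical sequences. Exchanging them is a bijection from even to odd orderings that preserves the probability of this alignment.
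\QED

\head{Corollary 1}
Among genome models in which each topology carries at most $R$ site pattern distributions, $bL+2R-1$ sites per locus identify these distributions and their probabilities exactly.
\pf
Compare two such models and fix $t$. Let $P_0$ be one of the at most $2R$ pattern distributions that occur with $t$ in either model. Some polynomial of degree at most $2R-1$ equals $1$ at $P_0$ and $0$ at the others. Multiply the corresponding weight by $F_t$, on disjoint sites. In either model, the expectation is the probability of $(t,P_0)$ times the mean of $F_t$ under $P_0$, and this mean is positive.
\QED

\subsubsection*{Bin sizes}

We now work under JC, and use its Fourier description \cite{es}. Identify the nucleotides with the Klein four-group. A {\em flow} assigns a character $\chi_e$ of this group to each branch, so that the product at each internal vertex is trivial. If $\chi_i$ denotes the character on the pendant branch of taxon $i$, then at one site
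\begin{equation}\label{fourier}
E\prod_i\chi_i(X_i)=\prod_{e:\,\chi_e\ne1}\theta_e .
\end{equation}
Products of characters at the taxa that do not come from a flow have mean zero.

\head{Lemma 4}
Let $D\ge1$ be an integer, and for each branch $e$ of $t$ let $q_e$ be a polynomial whose exponents all lie in $[D,2D]$. Then some weight on $3D$ sites has mean $\prod_eq_e(\theta_e)$ on every JC tree with topology $t$. Its absolute value is at most $\prod_e\|q_e\|_1$, where $\|q\|_1$ is the sum of the absolute values of the coefficients.
\pf
By linearity, it suffices to obtain each monomial $\prod_e\theta_e^{m_e}$, with $D\le m_e\le2D$, from a weight with values $\pm1$. We choose sets $S_e$ of $m_e$ sites so that, at each internal vertex, no site lies in exactly one of the three sets.

Consider a vertex with exponents $m_1,m_2,m_3$, and let $s\in\{0,1\}$ be the parity of their sum. Put $s$ sites in all three sets. For each pair $\{i,j\}$, with third index $l$, put $(m_i+m_j-m_l-s)/2$ sites in sets $i$ and $j$ only. These numbers are nonnegative integers, and at most $3D$ sites are used. By relabeling sites, any one of the three sets can be prescribed. So all the $S_e$ can be chosen by working outward from a leaf.

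For each site, the branches whose sets contain it are the support of a flow. Indeed, working outward again, we use equal nontrivial characters where two such branches meet, and the three distinct nontrivial characters where three meet. Now multiply the weights in (\ref{fourier}) over the sites.
\QED
\vspace{.1in}

The next lemma uses a theorem of Saff and Varga \cite{saff}: if $0<c<1$ and $c^2<\rho<1$, then the polynomials whose exponents lie in $[cd,d]$ for some integer $d\ge1$ are dense in the continuous functions on $[\rho,1]$.

\head{Lemma 5}
Given $f>0$, an integer $L\ge1$ and $0<\eta\le1/2$, there is an integer
\[
D=O\big((1+f^{-1/2})(L+\log(1/\eta))\big),
\]
with an absolute implied constant, for which the following holds. Let $0<\beta\le e^{-4f/3}$, and let $\psi$ be a product of at most $L$ factors of the forms $x$ and $(1\pm x)/2$. Then some polynomial $q$ with exponents in $[D,2D]$ satisfies $|\psi q-1|\le\eta$ on $[e^{-4/3}\beta,\beta]$.
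\pf
Put $\delta=8^{-100}$ and
\[
A_J(y)=\sum_{0.99J\le i\le J}\binom Ji y^i(1-y)^{J-i}.
\]
The exponents of $A_J$ lie in $[0.99J,J]$. If $|y-1|\le\delta$, the omitted terms of the binomial expansion give $|A_J(y)-1|\le2^J2^J\delta^{0.01J}=2^{-J}$.

Since $0.51^2<e^{-4/3}$, there is a fixed polynomial $V$, with exponents in $[0.51d_0,d_0]$ for some $d_0\ge1$, such that $|V-1|\le\delta$ on $[e^{-4/3},1]$. Next, $\Ch_d(1+y)\ge1+d^2y$ for $y\ge0$. Hence there is an even $d_1\ge2$, with $d_1=O(1+f^{-1/2})$, such that
\[
s(x)=1-\Ch_{d_1}(e^{4f/3}x)/\Ch_{d_1}(e^{4f/3})
\]
is within $\delta$ of $1$ on $[0,e^{-4f/3}]$. Note that $s(1)=s(-1)=0$.

Let $J=2L+\lceil\log_2(3/\eta)\rceil$, $J'=400d_1J$ and $d=d_0J'$, and define
\[
R(x)=A_J(s(x))\,A_{J'}(V(x/\beta)).
\]
On the stated interval, $|R-1|\le3\cdot2^{-J}\le\eta$. The exponents of $R$ lie in $[0.5049d,\ d+d_1J]$, and $R$ is divisible by $x^L(1-x^2)^L$. So $q=R/\psi$ is a polynomial. Since $L\le0.001d$ and $d_1J\le0.0025d$, its exponents lie in $[0.503d,1.003d]$. Take $D=\lceil0.503d\rceil$.
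\QED

\head{Lemma 6}
Let $0<\alpha<\beta$ and $d\ge1$. Let $y_0<\dots<y_d$ be the points where $|\Ch_d|=1$, mapped affinely from $[-1,1]$ to $[\alpha,\beta]$, and let $l_0,\dots,l_d$ be their Lagrange basis polynomials. If a real number $z$ is at distance $s(\beta-\alpha)>0$ from $[\alpha,\beta]$, then
\[
\sum_a|l_a(z)|=\Ch_d(1+2s)\le e^{2d\sqrt s}.
\]
Moreover, if $l_a(x)=\sum_mc_{am}x^m$, then $\sum_m|c_{am}|z^m=|l_a(-z)|$ for all $z\ge0$.
\pf
The signs of $l_a(z)$ alternate with $a$, as do the values $\pm1$ of the rescaled Chebyshev polynomial at the $y_a$. Interpolating that polynomial gives the equality. The inequality follows from $\Ch_d(1+2s)=\cosh(2d\,\mathrm{arsinh}\sqrt s)$. The roots of $l_a$ are positive, so its coefficients alternate in sign, which gives the last statement.
\QED

\head{Theorem 2}
Let $0<\epsilon\le1/2$.

(a) If $0<f\le g\le f+1$, every topology $t$ has a weight $G_t$ on
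\[
O\big((1+f^{-1/2})\log(n/\epsilon)\big)
\]
sites, with an absolute implied constant, such that for every $\mu\in\JC(n,f,g)$,
\[
|E_\mu G_t-\mu(t)|\le\epsilon\,\mu(t).
\]

(b) If $0<f\le1/2$, then $k^*(\JC(n,f,1),\epsilon)\ge\ln(n/\epsilon)/(24\sqrt f)$. Consequently
\[
k^*(\JC(n,f,1),\epsilon)=\Theta\big(f^{-1/2}\log(n/\epsilon)\big).
\]
\pf
Put $\alpha=e^{-4g/3}$ and $\beta=e^{-4f/3}$.

(a) By Lemma 2, the mean of $2^LF_t$ on topology $t$ is $\prod_e\psi_e(\theta_e)$, where each $\psi_e$ is as in Lemma 5. Apply that lemma to each $\psi_e$ with $\eta=\epsilon/(4n)$, obtaining $q_e$. Let $G_t$ be $2^LF_t$ times the weight of Lemma 4, evaluated on $3D$ further sites.

On every other topology, the mean of $G_t$ is zero because the mean of $F_t$ is zero. On topology $t$, it is $\prod_e(\psi_eq_e)(\theta_e)$. Since $[\alpha,\beta]\subseteq[e^{-4/3}\beta,\beta]$, this is a product of $2n-3$ numbers within $\eta$ of $1$, so it is within $\epsilon$ of $1$. Averaging over $\mu$ proves (a).

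If $\mu$ and $\mu'$ give the same alignment distribution, it follows that $|\mu(t)-\mu'(t)|\le\epsilon(\mu(t)+\mu'(t))$. Summing over $t$ gives the upper bound on $k^*$.

(b) Here $g=1$. Apply Lemma 6 with $d=k$, and let $\nu$ put mass $l_a(1)$ at $y_a$. Then $\int q\,d\nu=q(1)$ for every polynomial $q$ of degree at most $k$. In particular, $\nu$ has total mass $1$. Since $(1-\beta)/(\beta-\alpha)\le4f$, its norm $\Lambda$ is at most $e^{4k\sqrt f}$.

In a caterpillar, contract $m=\lceil(n-3)/2\rceil\ge n/5$ pairwise non-adjacent internal branches, and give all other branches length $1$. Choose two resolutions for each of the $m$ vertices of degree four. In the first genome model, each such vertex independently receives a resolution and a parameter $\theta$ for the new branch. Their joint law is $\nu_+/\Lambda$ on the first resolution and $\nu_-/\Lambda$ on the second. In the second model, the two resolutions exchange roles.

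Fix an alignment and the choices at all but one vertex. The probability of the alignment under the two resolutions of that vertex is given by polynomials $P_1(\theta)$ and $P_2(\theta)$ of degree at most $k$. They agree at $\theta=1$, where the branch is contracted. Exchanging the roles at this vertex therefore changes the probability by $\Lambda^{-1}\int(P_1-P_2)\,d\nu=0$. Doing so at one vertex after another shows that the two models have the same alignment distribution.

Their gene tree distributions are products of $m$ Bernoulli distributions, with parameter $(1+1/\Lambda)/2$ in one model and $(1-1/\Lambda)/2$ in the other. One coordinate shows that their total variation distance is at least $1/\Lambda$. The Hellinger affinity shows that it is at least $1-(1-\Lambda^{-2})^{m/2}$. If the distance is at most $\epsilon$, then $\Lambda\ge1/\epsilon\ge2$ and $\Lambda^2\ge m/(2\ln2)\ge n/7$. Hence $e^{24k\sqrt f}\ge\Lambda^6\ge n/\epsilon$.
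\QED

\head{Comments}
The proof of (a) allows a different known interval for each branch of each topology, provided each interval lies in $[f,\infty)$ and has width at most $1$.

To bound the number of loci, fix $f$, $g$ and $\epsilon$. Each $q_e$ has degree $O(\log n)$ and is at most $2/\psi_e=n^{O(1)}$ on the interval of Lemma 5. Lemma 6 then gives $\|q_e\|_1=n^{O(1)}$, so $|G_t|\le e^{O(n\log n)}$. By Hoeffding's inequality, $e^{O(n\log n)}$ loci bring the averages of all the $G_t$ within $\epsilon/(2n-5)!!$ of their expectations with high probability.

\head{Corollary 2}
In Theorem 2(a), suppose that the topologies follow the MSC on a binary species tree. Suppose also that all internal branches of the unrooted species tree exceed $3\epsilon$ coalescent units. Then, as $p\to\infty$ with the locus length fixed, signed binning recovers the unrooted species tree and estimates every internal branch length with limiting error at most $2\epsilon$.
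\pf
Let four taxa induce a species quartet with internal length $x$. The matching gene quartet has probability $1-\frac23e^{-x}\ge\frac13$, and each other quartet has probability $\frac13e^{-x}$ \cite{adr}. Summing the averages of $G_t$ over the topologies that display a quartet estimates its probability, in the limit, within a factor $1\pm\epsilon$. Since $e^x>(1+\epsilon)/(1-\epsilon)$, the matching quartet has the largest limit, and these quartets determine the tree. If $\hat q$ estimates a non-matching quartet, then $-\ln(3\hat q)$ has limiting error at most $-\ln(1-\epsilon)\le2\epsilon$. Every internal branch is the internal path of some quartet.
\QED

\subsubsection*{Limits of pooled and unbinned analyses}

A {\em clade of height $j$} is a complete rooted binary tree with $2^j$ leaves, together with the branch above its root, called the stem. A monomial $\theta^{\mathbf m}=\prod_e\theta_e^{m_e}$ in its branches is {\em admissible} if all $m_e\le k$ and if $m_e\le m_{e_1}+m_{e_2}$ whenever $e$ has children $e_1,e_2$. We write $|\mathbf m|=\sum_em_e$.

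In a flow, a nontrivial character on a branch forces a nontrivial character on one of its children. By (\ref{fourier}) and Fourier inversion, the probability of a $k$-site alignment therefore involves only admissible monomials in the branches of any such clade.

\head{Lemma 7}
Let $g-f\ge7$, $\alpha=e^{-4g/3}$, $\beta=e^{-4f/3}$ and $r=2^{-(g-f)/5}$. Let $j\ge j_0\ge0$ be integers with $k<r^{-j_0}$. For a clade of height $j$, there is a signed measure $\tau$ on parameter vectors with entries in $[\alpha,\beta]$ such that $\|\tau\|\le2^{j_0-j}/3$ and, for all admissible monomials,
\[
\int\theta^{\mathbf m}\,d\tau=\alpha^{|\mathbf m|}\,1[m_{\rm stem}\ge1].
\]
\pf
We start with one branch. Fix $i\ge1$. For each $h\ge0$ there is a signed measure $\lambda_h$ on $[\alpha,\beta]$ with
\begin{equation}\label{one}
\int x^m\,d\lambda_h=\alpha^m1[m\ge i]\quad(0\le m\le2h),
\qquad \|\lambda_h\|\le42^{-i}2^{rh}.
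\end{equation}
Take $\lambda_0=0$. For $h\ge1$, use Lemma 6 with $d=2h$, and put mass $\sum_{m\ge i}c_{am}\alpha^m$ at $y_a$. Interpolation gives the stated moments. The norm is at most
\[
42^{-i}\sum_a|l_a(-42\alpha)|\le42^{-i}e^{4h\sqrt s},
\qquad s=\frac{43}{e^{4(g-f)/3}-1}.
\]
At $g-f=7$ we have $4\sqrt s<0.25<r\ln2$, and $\sqrt s/r$ decreases as $g-f$ grows. This proves (\ref{one}). Note also that $2^r\le3/2$.

Set $d_0=k$ and $d_{j+1}=\lfloor rd_j\rfloor$. Set $\epsilon_0=1$, and let $\epsilon_{j+1}=1$ if $d_j>0$ and $\epsilon_{j+1}=\epsilon_j/2$ if $d_j=0$. We prove by induction on the height $j$ that, for every integer $i>d_j$, there is a signed measure $\tau_{j,i}$ with
\begin{equation}\label{ind}
\int\theta^{\mathbf m}\,d\tau_{j,i}=\alpha^{|\mathbf m|}1[m_{\rm stem}\ge i]
\quad\text{for admissible }\mathbf m,
\qquad\|\tau_{j,i}\|\le\epsilon_j3^{-i}.
\end{equation}
For $j=0$ the zero measure works, because $i>k$.

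A clade of height $j+1$ consists of a stem and two clades of height $j$. Let $m_1,m_2$ be the exponents on the stems of these two clades, and let $\delta_\alpha$ be the point mass that gives every branch of one of them the parameter $\alpha$. For $h>d_j$, put
\[
\sigma_h=\tau_{j,h}\otimes\delta_\alpha+\delta_\alpha\otimes\tau_{j,h}-\tau_{j,h}\otimes\tau_{j,h}.
\]
Integration against $\sigma_h$ evaluates an admissible monomial of the two clades at $\alpha$ if $\max(m_1,m_2)\ge h$, and gives zero otherwise. Also $\|\sigma_h\|\le3\epsilon_j3^{-h}$. For $i>d_{j+1}$, define
\[
\tau_{j+1,i}=\delta_\alpha\otimes\delta_\alpha\otimes\lambda_{d_j}
+\sum_{h=d_j+1}^k\sigma_h\otimes(\lambda_h-\lambda_{h-1}),
\]
where the last factor acts on the new stem. On an admissible monomial the sum telescopes, and the new stem is integrated against $\lambda_h$ with $h=\max(d_j,m_1,m_2)$. Its exponent is at most $m_1+m_2\le2h$, so (\ref{one}) gives the moments in (\ref{ind}).

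Since $\sum_{h\ge1}(2^r/3)^h\le1$, the norm satisfies
\[
\|\tau_{j+1,i}\|\le42^{-i}\big(2^{rd_j}1[d_j>0]+6\epsilon_j\big).
\]
If $d_j>0$, then $i>rd_j$, and this is at most $42^{-i}\cdot7\cdot2^i\le3^{-i}$. If $d_j=0$, it is at most $6\epsilon_j42^{-i}\le(\epsilon_j/2)3^{-i}$. This completes the induction.

Finally, $d_{j_0}\le kr^{j_0}<1$. So $d_j=0$ and $\epsilon_j\le2^{j_0-j}$ for $j\ge j_0$, and we take $\tau=\tau_{j,1}$.
\QED
\vspace{.1in}

The next two theorems use the same pair of topologies. Let $j=\lfloor\log_2((n-2)/2)\rfloor$, so that $2^j>n/8$. Take disjoint clades $C_1,C_2$ of height $j$, one further taxon $x$, and a rooted binary tree $Y$ on the remaining taxa. Put
\[
t=((C_1,x),(C_2,Y)),\qquad t'=((C_2,x),(C_1,Y)).
\]

\head{Theorem 3}
Let $g-f\ge7$, $0<\eta<1$ and $1\le k<(\eta n/16)^{(g-f)/5}$. There are $\mu,\mu'\in\JC(n,f,g)$ with the same distribution of $k$-site alignments such that $\mu(t)\ge1-\eta$ and $\mu'(t')\ge1-\eta$.
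\pf
Let $j_0=j-\lceil\log_2(1/\eta)\rceil$. Then $2^{j_0}>\eta n/16>1$, so Lemma 7 applies and gives $\|\tau\|\le\eta/3$. Integration against $\delta_\alpha-\tau$ evaluates an admissible monomial with the stem parameter set to $0$ and all other parameters set to $\alpha$. On the parameters of $C_1$ and $C_2$, write
\[
(\delta_\alpha-\tau)\otimes(\delta_\alpha-\tau)=\delta+\nu,
\qquad\delta=\delta_\alpha\otimes\delta_\alpha .
\]
Then $\|\nu\|\le\eta$. Give all branches outside the two clades the parameter $\alpha$.

When both stem parameters are $0$, the two clades are independent of each other and of the other taxa. In that case $t$ and $t'$ give the same distribution. So the probabilities $P_t$ and $P_{t'}$ of any $k$-site alignment satisfy
\[
\int P_t\,d(\delta+\nu)=\int P_{t'}\,d(\delta+\nu).
\]
Moving the negative parts across gives
\[
\int P_t\,d(\delta+\nu_+)+\int P_{t'}\,d\nu_-
=\int P_{t'}\,d(\delta+\nu_+)+\int P_t\,d\nu_- .
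\]
After division by $1+\|\nu\|$, the two sides are the alignment probabilities of genome models $\mu$ and $\mu'$ in $\JC(n,f,g)$. Both $\mu(t)$ and $\mu'(t')$ are at least $1/(1+\eta)\ge1-\eta$.
\QED
\vspace{.1in}

The following bound applies the single-tree arguments of Mossel \cite{mossel03} and of Steel and Sz\'ekely \cite{ss}. We include it to make the comparison within one class of models.

\head{Theorem 4}
Let $0<f\le1/2$. An unbinned pipeline whose limiting total variation error is at most $1/4$ throughout $\JC(n,f,1)$ requires $k=\Omega(n^{0.92}+f^{-2})$.
\pf
Consider genome models that consist of one model gene tree. The rule must return its topology with probability at least $3/4$. Hence any two such trees with different topologies must give $k$-site distributions at total variation distance at least $1/2$.

First give all branches of $t$ and $t'$ length $1$, and let corresponding branches copy their input at the same sites. The two alignments can be coupled to agree unless, at some site, a leaf of $C_1$ or $C_2$ is joined to the top of its stem by copying branches. This has probability at most $2k(2e^{-4/3})^j\le2k(n/8)^{-0.92}$. So $k=\Omega(n^{0.92})$.

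Next take two trees that differ by an interchange across one branch of length $f$, with all other lengths $1$. Consider the states at the far ends of the four adjacent branches. Their two joint distributions differ by $O(f)$ in each entry, and all entries exceed an absolute positive constant. The squared Hellinger distance is thus $O(f^2)$ per site. The data are generated from these states in the same way on both trees, so $k=\Omega(f^{-2})$.
\QED

\subsubsection*{GTR models with few topologies or few taxa}

We now assume GTR, with branch lengths in $[f,g]$ and base frequencies at least $\pi_0>0$. Each transition matrix then has determinant in $[e^{-g/\pi_0},e^{-f}]$.

For each internal branch of a topology $t$, choose the topologically nearest leaf in each of the four adjacent subtrees, breaking ties by smallest label. The resulting $n-3$ quartet trees are the {\em representative quartets} of $t$. Erd\H{o}s {\em et al.} \cite{essw} proved that their polynomial-time dyadic closure algorithm returns $t$ from any set of quartet trees of $t$ that contains the representative ones. In particular, no other binary topology displays all of them.

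We also use the classical determinant identities \cite{cf,steel}. Let $\Delta_{ab}$ be the determinant of the joint distribution matrix of taxa $a$ and $b$. It equals $\pi_A\pi_C\pi_G\pi_T$ times the product of the determinants on the path from $a$ to $b$. It is the mean of $\sgn(X_a)\sgn(X_b)/24$ on four sites. For a quartet tree $q=ab|cd$, put
\[
y_q=\Delta_{ab}\Delta_{cd}-\Delta_{ac}\Delta_{bd},\qquad
y'_q=\Delta_{ab}\Delta_{cd}-\Delta_{ad}\Delta_{bc}.
\]
If the gene tree does not display $q$, one of these is zero. If it does, then $y_q=y'_q\ge(1-e^{-2f})\Delta_{ab}\Delta_{cd}>0$. For a representative quartet, the paths from $a$ to $b$ and from $c$ to $d$ each have at most $2\log_2n+2$ branches. Hence, for some $C=C(g,\pi_0)$,
\begin{equation}\label{signal}
y_0:=(1-e^{-2f})n^{-C}\le y_q=y'_q\le1 .
\end{equation}

\head{Theorem 5}
Fix $N$, $f$, $g$ and $\pi_0$, and let $\omega>0$ be given. Suppose that at most $N$ topologies occur in $\mu$, each with probability at least $\omega$. From $n^{O(N)}\omega^{-2}$ loci of $16N$ sites, these topologies can be recovered exactly, with probability at least $1-1/n$, in time polynomial in $n$ and $1/\omega$.
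\pf
For each quartet tree $q$, the product $y_qy'_q$ is the mean of a weight on 16 sites with absolute value at most $1$. For each $N$-tuple of quartet trees, allowing repeats, average the product of their weights, on disjoint sites, over the loci. Let $\zeta=\omega y_0^{2N}$, and accept the tuple if its average exceeds $\zeta/2$.

There are at most $n^{4N}$ tuples. By Hoeffding's inequality, all averages have error less than $\zeta/2$ with the stated probability. On this event, every accepted tuple is displayed by a single topology that occurs. Also, by (\ref{signal}) and the nonnegativity of the means, every tuple of representative quartets of an occurring topology is accepted.

For each $(N-1)$-tuple, collect the quartet trees that complete it to an accepted tuple, and run dyadic closure on them. Call any binary topology returned a candidate. Every occurring topology $t$ is a candidate. To see this, choose an $(N-1)$-tuple of its representative quartets such that each other occurring topology fails to display one of them. The collected set then contains all representative quartets of $t$ and only quartet trees of $t$.

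Output a candidate if all $N$-tuples of its representative quartets are accepted. Every occurring topology passes this test. Any other candidate fails, since $N$ of its representative quartets suffice to exclude all occurring topologies.
\QED

\head{Corollary 3}
For fixed $n$, $g$ and $\pi_0$, the relative error guarantee of Theorem 2(a) holds under GTR with $O((1+f^{-1/2})\log(1/\epsilon))$ sites per locus. For $g\ge1$, $f\le1/2$ and $\pi_0\le1/4$, this order is optimal.
\pf
Let
\[
R(y)=1-\Ch_d\Big(\frac{1-y}{1-y_0}\Big)\Big/\Ch_d\Big(\frac1{1-y_0}\Big).
\]
Then $R(0)=0$. Since $\Ch_d(1+y_0)\ge\frac12(1+\sqrt{2y_0})^d$, some $d=O(y_0^{-1/2}\log(n/\epsilon))$ makes $|R-1|\le\epsilon/(4n)$ on $[y_0,1]$. Take the product of $R(y_q)R(y'_q)$ over the representative quartets of $t$. This is a polynomial of degree $O(nd)$ in the pattern probabilities, and hence the mean of a weight on that many sites. It is within $\epsilon$ of $1$ on topology $t$ and zero on every other topology. Optimality follows from Theorem 2(b), because the class contains $\JC(n,f,1)$.
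\QED

\begin{thebibliography}{99}\small
\bibitem{mpest} Liu L, Yu L, Edwards SV (2010) A maximum pseudo-likelihood approach for estimating species trees under the coalescent model. BMC Evol Biol 10: 302.
\bibitem{astral} Mirarab S, Reaz R, Bayzid MS, Zimmermann T, Swenson MS, Warnow T (2014) ASTRAL: genome-scale coalescent-based species tree estimation. Bioinformatics 30: i541--i548.
\bibitem{binning} Mirarab S, Bayzid MS, Boussau B, Warnow T (2014) Statistical binning enables an accurate coalescent-based estimation of the avian tree. Science 346: 1250463.
\bibitem{wsb} Bayzid MS, Mirarab S, Boussau B, Warnow T (2015) Weighted statistical binning: enabling statistically consistent genome-scale phylogenetic analyses. PLoS ONE 10: e0129183. arXiv:1412.5454.
\bibitem{rnw} Roch S, Nute M, Warnow T (2019) Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. Syst Biol 68: 281--297.
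\bibitem{rw} Roch S, Warnow T (2015) On the robustness to gene tree estimation error (or lack thereof) of coalescent-based species tree methods. Syst Biol 64: 663--676.
\bibitem{metal} Dasarathy G, Nowak R, Roch S (2015) Data requirement for phylogenetic inference from multiple loci: a new distance method. IEEE/ACM Trans Comput Biol Bioinform 12: 422--432.
\bibitem{logdet} Allman ES, Long C, Rhodes JA (2019) Species tree inference from genomic sequences using the log-det distance. SIAM J Appl Algebra Geom 3: 107--127.
\bibitem{sv} \v{S}tefankovi\v{c} D, Vigoda E (2007) Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. J Comput Biol 14: 156--189.
\bibitem{ms} Matsen FA, Steel M (2007) Phylogenetic mixtures on a single tree can mimic a tree of another topology. Syst Biol 56: 767--775.
\bibitem{aprs} Allman ES, Petrovi\'c S, Rhodes JA, Sullivant S (2011) Identifiability of two-tree mixtures for group-based models. IEEE/ACM Trans Comput Biol Bioinform 8: 710--722.
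\bibitem{ls} Long C, Sullivant S (2015) Identifiability of 3-class Jukes--Cantor mixtures. Adv Appl Math 64: 89--110.
\bibitem{rs} Rhodes JA, Sullivant S (2012) Identifiability of large phylogenetic mixture models. Bull Math Biol 74: 212--231.
\bibitem{ks} Kagy B, Sullivant S (2025) Identifiability of large phylogenetic mixtures for many phylogenetic model structures. arXiv:2508.05832.
\bibitem{mr} Mossel E, Roch S (2012) Phylogenetic mixtures: concentration of measure in the large-tree limit. Ann Appl Probab 22: 2429--2459.
\bibitem{vs} Vandermeulen RA, Scott CD (2019) An operator theoretic approach to nonparametric mixture models. Ann Statist 47: 2704--2733.
\bibitem{lake} Lake JA (1987) A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. Mol Biol Evol 4: 167--191.
\bibitem{sf} Steel MA, Fu YX (1995) Classifying and counting linear phylogenetic invariants for the Jukes--Cantor model. J Comput Biol 2: 39--47.
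\bibitem{markov} Sumner JG, Charleston MA, Jermiin LS, Jarvis PD (2008) Markov invariants, plethysms, and phylogenetics. J Theor Biol 253: 601--615.
\bibitem{saff} Saff EB, Varga RS (1978) Uniform approximation by incomplete polynomials. Internat J Math Math Sci 1: 407--420.
\bibitem{wy} Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann Statist 47: 857--883.
\bibitem{tkv} Tian K, Kong W, Valiant G (2017) Learning populations of parameters. Advances in Neural Information Processing Systems 30.
\bibitem{mossel04} Mossel E (2004) Phase transitions in phylogeny. Trans Amer Math Soc 356: 2379--2404.
\bibitem{dmr} Daskalakis C, Mossel E, Roch S (2011) Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. Probab Theory Related Fields 149: 149--189.
\bibitem{es} Evans SN, Speed TP (1993) Invariants of some probability models used in phylogenetic inference. Ann Statist 21: 355--377.
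\bibitem{adr} Allman ES, Degnan JH, Rhodes JA (2011) Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. J Math Biol 62: 833--862.
\bibitem{mossel03} Mossel E (2003) On the impossibility of reconstructing ancestral data and phylogenies. J Comput Biol 10: 669--676.
\bibitem{ss} Steel MA, Sz\'ekely LA (2002) Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. SIAM J Discrete Math 15: 562--575.
\bibitem{essw} Erd\H{o}s PL, Steel MA, Sz\'ekely LA, Warnow TJ (1999) A few logs suffice to build (almost) all trees (I). Random Structures Algorithms 14: 153--184.
\bibitem{cf} Cavender JA, Felsenstein J (1987) Invariants of phylogenies in a simple case with discrete states. J Classification 4: 57--71.
\bibitem{steel} Steel M (1994) Recovering a tree from the leaf colourations it generates under a Markov model. Appl Math Lett 7: 19--23.
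\end{thebibliography}

\end{document}
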